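# Relay Power versus Packet Length in a Cognitive Wireless Network with Linear Space-Time Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanous and Ephremides showed that many secondary relays raise a primary user's stable throughput when a rate-one orthogonal space-time code makes their SNRs add. Such codes need packets that are exponentially long in the number of relays. We determine how closely arbitrary linear codes can approach this ideal under Rayleigh fading, without channel knowledge at the relays.

Let $(1+\theta)T$ real symbols be sent in $T$ complex channel uses, with $T\to\infty$ and $0\le\theta\to0$. Over all linear codes and any number of relays, the least mean-square distance of the channel Gram matrix from the identity is $(1+o(1))\Delta$, where
$$\Delta=\max\Big\{\frac1{2\log_2T}+\frac\theta4,\ \frac\theta2\Big\}.$$
For real codes with $\theta=0$, we prove the non-asymptotic bound $1/(2\log_2T+2)$, which is attained for infinitely many $T$.

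We then study the relative excess power needed for the relay success probability to tend to one, at a fixed per-symbol SINR threshold $\beta$. With a matched filter and equal symbol energies, it is $(\beta+o(1))\Delta$. With the best linear receiver, $(\frac{\beta}{1+\beta}+o(1))\Delta$ suffices. The latter value is asymptotically optimal within a factor of 16 for all linear codes, and cannot be improved by codes with real orthogonal relay matrices.

## I. Introduction

A licensed user has little reason to open its band unless it gains something in return. One possible gain is relaying: secondary nodes overhear the packets that the primary destination misses and forward them in idle slots. The resulting stable throughput was analyzed for one secondary node in [2], and for many in [1], [3].

Distributed space-time codes [4], [5] let several relays forward a packet together without knowing their channels. In [1], the relays use a rate-one orthogonal design, so a linear receiver collects the sum of their SNRs. The packet length is treated there as an edge effect, on the ground that it far exceeds the number of relays. However, by the Hurwitz–Radon theorem, a rate-one real design of length $T$ has at most $2\log_2T+2$ antennas [6]. Further relays can share these antennas [7], which adds power but no diversity.

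Maximal-rate complex orthogonal designs were constructed in [8], and exponential delay bounds for combinatorial classes of designs were proved in [9], [10]. These bounds do not cover codes that accept some interference between symbols. Such codes were developed in [11], [12], but we know of no published result that determines their least interference as a function of length.

The closest lower bounds concern approximately anticommuting square matrices. In [13], a game with error $\epsilon$ is shown to need $\Omega(\epsilon^{-1/5})$ entangled qubit pairs, while $O(1/\epsilon)$ suffice. In [14], $n$ qubits with pairwise overlaps at most a small multiple of $1/n$ are shown to need dimension $2^n$; see also [15]. In terms of a squared error $\epsilon$, the bounds of [13], [14] give at most order $\epsilon^{-1/2}$ for the logarithm of the dimension. Our problem requires order $1/\epsilon$, the exact constant, and codes that are not square as real maps.

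This work asks how much of the relaying gain in [1] any linear code can deliver with finite packets. For the lower bound, we let the code matrices drive a diffusion. Small interference forces this diffusion to produce entropy for a long time, while the packet length limits its total entropy. The entropy calculation is of the kind used in quantum de Bruijn identities [16], [17]. The matching codes combine the designs of [6], [8] with the known device of equalizing symbol errors by Fourier precoding [18].

Section II gives the model, and Section III gives two tools. Sections IV and V prove the lower bounds for real and complex codes. Section VI constructs matching codes and finds the required relay power. Section VII evaluates the formulas, and Section VIII concludes.

## II. System Model

### A. Channel Model

A primary packet is a vector $x$ of $K=(1+\theta)T$ uncorrelated real symbols of unit variance, with $\theta\ge0$. One-dimensional constellations at rate one, as in [1], have $K=T$. Two-dimensional constellations at rate $R$ have $K=2RT$.

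A *code* is a finite family $A_1,\dots,A_N\in\mathbb C^{T\times K}$ with $\sum_k\operatorname{tr}A_k^*A_k=K$. Relay $k$ sends $A_kx$, and the primary destination receives
$$y=\sqrt\rho\,Hx+z,\qquad H=\sum_kh_kA_k .$$
The $h_k$ are independent $\mathcal{CN}(0,1)$ variables, redrawn in each slot and known only to the destination. The noise is white, with unit variance per real dimension. Unequal powers and path losses are absorbed in the $A_k$, so $\rho$ is the mean received energy per symbol from all relays together.

Let $G=\operatorname{Re}(H^*H)$. The matched filter (MF) and the linear MMSE receiver give symbol $r$ the SINRs
$$\frac{\rho G_{rr}^2}{G_{rr}+\rho\sum_{r'\ne r}G_{rr'}^2}\qquad\text{and}\qquad\frac1{[(I+\rho G)^{-1}]_{rr}}-1,\tag1$$
respectively. No linear receiver has a larger SINR than the second. A packet succeeds if every symbol has SINR at least $\beta$, and $P_s$ denotes the probability of success.

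For an orthogonal design, both expressions equal $\rho\sum_k|h_k|^2/N$. This is the model of [1], with the SNR and the threshold measured per real dimension.

A code has *equal energies* if $\mathbf EG_{rr}=1$ for all $r$. It is *real and white* if $K=T$, the $A_k$ are real, and $\sum A_k^\top A_k=\sum A_kA_k^\top=I$. The latter class contains all codes whose relay matrices are real multiples of orthogonal matrices.

### B. Relaying Protocol

We use the protocol of [1] with perfect sensing, in the case where all $N$ relays decode the primary packet. Otherwise, our bounds on $P_s$ apply to each decoding set.

Let $\mu_P^{\max}<1$ be the success probability of the direct link. By [1, Theorem 5], whose proof in this case uses the code only through $P_s$, the maximum stable throughput is
$$\lambda_P^{\max}=\frac{P_s}{P_s+1-\mu_P^{\max}}.\tag2$$
It approaches its ceiling $1/(2-\mu_P^{\max})$ exactly when $P_s\to1$. We write $\rho=\beta(1+\delta)$ and call $\delta$ the *power margin*. With the ideal code of [1], any margin $\delta\gg N^{-1/2}$ suffices.

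## III. Self-Interference and Entropy

Put $d=K+T$. Let $\tau=\operatorname{tr}/K$ on $K\times K$ and $T\times T$ matrices, and $\tau=\operatorname{tr}/d$ on $d\times d$ matrices. Write $\|X\|^2=\tau(X^*X)$.

*Definition 1:* The *self-interference* of a code is $\iota=\mathbf E\|G-I\|^2$. It counts both cross-talk and residual fading. An orthogonal design on $N$ relays has $\iota=1/N$.

Define
$$S=\sum_kA_k^*A_k,\qquad S'=\sum_kA_kA_k^*,$$
$$\Xi_{jk}=A_j^*A_k+A_k^\top\bar A_j,\qquad\Omega_{jk}=A_jA_k^\top+A_kA_j^\top,$$
$$\xi=\sum_{j,k}\|\Xi_{jk}\|^2,\qquad\omega=\sum_{j,k}\|\Omega_{jk}\|^2,\qquad\gamma=\frac{\xi+\omega}4>0 .$$

*Lemma 1:* Let $u=\|\operatorname{Re}S-I\|^2$ and $v=\|\operatorname{Im}S\|^2+\|S'-(1+\theta)I\|^2$. Then
$$\iota=u+\frac\xi4=\frac\omega4+\frac{\theta+u+v}2.\tag3$$
In particular, $\iota\ge\theta/2$ and $\iota\ge\gamma/2+\theta/4$.

*Proof:* We have $G=\frac12\sum\bar h_jh_k\Xi_{jk}$ and $\mathbf EG=\operatorname{Re}S$. The variables $\bar h_jh_k-\mathbf 1\{j=k\}$ are centered and orthonormal, which gives the first equality.

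When $\xi$ and $\omega$ are expanded, their cross terms agree by cyclicity of the trace. Hence
$$\xi-\omega=2\tau(S'^2)-2\tau(S\bar S)=2(\theta+v-u).$$
This gives the second equality. Averaging the two equalities gives the last bound. ∎

Next, take any $d\times d$ matrices $a_1,\dots,a_N$. Let $J$ run over the Hermitian matrices $(a_k+a_k^*)/\sqrt2$ and $\mathrm i(a_k-a_k^*)/\sqrt2$, and put $\mathcal LX=-\frac12\sum_J[J,[J,X]]$. This operator is self-adjoint, and
$$-\tau(X^*\mathcal LX)=\tfrac12\sum_k\big(\|[a_k,X]\|^2+\|[a_k^*,X]\|^2\big).\tag4$$

For a single $J$, the map $e^{t\mathcal L}$ averages conjugation by $e^{\mathrm i\sqrt t\,gJ}$ over a standard Gaussian $g$. Averages of unitary conjugations form a compact set that is closed under composition. By the Lie–Trotter formula, for each $t$ there is therefore a random unitary $w$ with $e^{t\mathcal L}X=\mathbf E[w^*Xw]$ for all $X$. If the $a_k$ are block diagonal, $w$ can be taken block diagonal.

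On the Hilbert space of $d\times d$ matrices, let $L_X$ and $R_X$ denote left and right multiplication by $X$. For an operator $F$ on this space, write $\langle F\rangle=\mathbf E\,\tau(w^*F(w))$, which depends on $t$. Then
$$\langle L_XR_Z\rangle=\tau\big((e^{t\mathcal L}X)Z\big),\qquad|\langle L_XR_Z\rangle|\le\|X\|\,\|Z\|,\qquad\langle L_X\rangle=\langle R_X\rangle=\tau X.\tag5$$

*Lemma 2:* For any operators $F_k$ depending continuously on $(t,s)$, with the convention $0/0=0$,
$$\int_0^\infty\!\!\int_0^1\frac{\big|\sum_k\langle[L_{a_k},F_k^*]\rangle\big|^2}{\sum_k\langle sF_kF_k^*+(1-s)F_k^*F_k\rangle}\,ds\,dt\le2\ln d .$$

*Proof:* Write $\langle F\rangle=\operatorname{tr}(\sigma F)$, where $\sigma$ is a density matrix of order $d^2$. The products $L_XR_Z$ span all operators, so (5) gives $\dot\sigma=-\frac12\sum_J[L_J,[L_J,\sigma]]$.

Replace $\sigma$ by the positive definite solution $(1-\epsilon)\sigma+\epsilon I/d^2$. In an eigenbasis of $\sigma$,
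$$\frac{d}{dt}\big(-\operatorname{tr}\sigma\ln\sigma\big)=\sum_{k,x,y}|(L_{a_k})_{xy}|^2(\sigma_x-\sigma_y)\ln\frac{\sigma_x}{\sigma_y}
=\int_0^1\sum_{k,x,y}\frac{|(L_{a_k})_{xy}|^2(\sigma_x-\sigma_y)^2}{s\sigma_x+(1-s)\sigma_y}\,ds .$$
Also,
$$\operatorname{tr}\sigma[L_{a_k},F_k^*]=\sum_{x,y}(\sigma_x-\sigma_y)(L_{a_k})_{xy}\overline{(F_k)_{xy}} .$$
By Cauchy–Schwarz, the integrand above is at least the quotient in the lemma, evaluated in the modified state. The entropy stays in $[0,2\ln d]$. Integrate over $t$, let $\epsilon\to0$, and apply Fatou's lemma. ∎

We will also use
$$\int_0^\infty\!\!\int_0^1\frac{2e^{-2x}}{1-e^{-2x}(1-2s)^2}\,ds\,dx=\sum_{n\ge0}\frac1{(n+1)(2n+1)}=2\ln2.\tag6$$

## IV. Real Code Case

We begin with real codes at rate one, for which the argument has no error terms.

*Theorem 1:* Every code with $K=T$ and real $A_k$ satisfies
$$\iota\ge\frac1{2\log_2T+2},$$
whatever the number of relays. Equality is attained for $T=8\cdot16^j$, $j\ge0$.

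*Proof:* Put
$$X_k=\begin{pmatrix}0&A_k^\top\\A_k&0\end{pmatrix},\qquad\Sigma=I\oplus(-I),\qquad Y_k=X_k\Sigma=-Y_k^*,$$
and take $a_k=X_k/\sqrt2$. Let $m(t)=\sum_k\tau(Y_k^*e^{t\mathcal L}Y_k)$.

We have $\sum\|Y_k\|^2=1$ and $[X_j,Y_k]=(\Xi_{jk}\oplus\Omega_{jk})\Sigma$. Equation (4) and Jensen's inequality in an eigenbasis of $\mathcal L$ give $e^{-\gamma t}\le m(t)\le1$.

Choose $F_k=L_\Sigma R_{Y_k}+\alpha L_{X_k}$ with $\alpha=m(1-2s)$. By (5),
$$\sum_k\langle[L_{a_k},F_k^*]\rangle=\sqrt2\,m,$$
$$\sum_k\langle F_kF_k^*\rangle=1+\alpha^2+2\alpha m,\qquad\sum_k\langle F_k^*F_k\rangle=1+\alpha^2-2\alpha m .$$
Lemma 2 becomes
$$\int_0^\infty\!\!\int_0^1\frac{2m^2}{1-m^2(1-2s)^2}\,ds\,dt\le2\ln(2T).\tag7$$
By (6), the left side is at least $(2\ln2)/\gamma$. Thus $\gamma\ge1/\log_2(2T)$, and Lemma 1 gives the bound.

For $T=8\cdot16^j$, there is a real orthogonal design with $8j+8=2\log_2T+2$ antennas [6]. ∎

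## V. Complex Code Case

A complex code has twice as many real output dimensions. It can also carry slightly more than one real symbol per channel use without cross-talk. The next theorem accounts for both freedoms.

*Theorem 2:* For any sequence of codes with $T\to\infty$ and $\theta\ge0$,
$$\iota\ge(1-o(1))\Delta,\qquad\Delta=\max\Big\{\frac1{2\log_2T}+\frac\theta4,\ \frac\theta2\Big\}.$$

*Proof:* If $\theta\ge2/\log_2T$, Lemma 1 suffices. Otherwise we may assume $\iota\le\Delta\le1/\log_2T$, so that $\iota\to0$. By Lemma 1, it remains to prove $\gamma\ge(1-o(1))/\log_2d$.

For indexed families of matrices, write $X\approx X'$ if the sum of $\|X-X'\|^2$ over all free indices is $O(\iota)$. For numbers, write $\doteq$ for equality up to $O(\sqrt\iota)$. All implied constants in this proof are absolute.

*Step 1: Approximate relations.* Appendix A gives matrices $B_k\approx A_k$ for which $\sum B_k^*B_k$ and $\sum B_kB_k^*$ are both at most $4I$ and both $\approx I$. Their analogues $\tilde\Xi,\tilde\Omega$ of $\Xi,\Omega$ are $\approx0$. Define
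$$a_k=\begin{pmatrix}0&0\\A_k&0\end{pmatrix},\qquad b_k=\begin{pmatrix}0&0\\B_k&0\end{pmatrix},\qquad Y_k=a_k-a_k^\top,\qquad V_k=b_k-b_k^\top,$$
$$C_{jk}=V_jV_k^*=b_jb_k^*+b_j^\top\bar b_k .$$
Then $\sum V_k^*V_k$ and $\sum V_kV_k^*$ are also at most $4I$ and $\approx I$.

By these operator bounds, $\approx$ is preserved under multiplication by $B_k$ or $V_k$ with a new free index, and likewise by their transposes, conjugates and adjoints. It is also preserved under $(X_k)\mapsto\sum_kX_kV_k^*$, which is the adjoint of such a multiplication.

The identity
$$B_kB_l^*B_j+B_jB_l^*B_k=B_k\tilde\Xi_{lj}+B_j\tilde\Xi_{lk}-\tilde\Omega_{kj}\bar B_l$$
and its transpose give $V_kV_l^*V_j\approx-V_jV_l^*V_k$. Hence
$$b_j^*b_k\approx-b_k^\top\bar b_j,\qquad\sum_kC_{jk}C_{kl}\approx C_{jl},\qquad\sum_kC_{kl}C_{jk}\approx-C_{jl}.\tag8$$

*Step 2: A slowly decaying correlation.* Run the diffusion of Section III with the matrices $a_k$, and set
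$$\nu_1=\sum_{j,k}\langle L_{b_kb_j^*}R_{C_{jk}}\rangle,\qquad\nu_2=\sum_{j,k}\langle L_{b_k^\top\bar b_j}R_{C_{jk}}\rangle,\qquad\nu=\nu_1+\nu_2 .$$
Exchanging $j$ and $k$ shows that these numbers are real. By (5) they are bounded, and $\nu\le\sum\|C_{jk}\|^2\doteq1$.

Apply the random-unitary representation to the matrices $a_k\oplus a_k^\top$. It gives a pair $(w,w')$ in which $w$ represents the original diffusion. On the off-diagonal block, $\mathbf E[w^*Yw']=e^{-t\mathcal N}Y$, where $\mathcal N$ is self-adjoint and
$$\tau(Y^*\mathcal NY)=\tfrac12\sum_k\big(\|a_kY-Ya_k^\top\|^2+\|a_k^*Y-Y\bar a_k\|^2\big).$$
For $Y=Y_j$, the two differences are $0\oplus(-\Omega_{kj})$ and $\Xi_{kj}\oplus0$. Thus
$$\sum_j\tau(Y_j^*\mathcal NY_j)=\gamma\sum_j\|Y_j\|^2,\qquad\sum_j\|Y_j\|^2=\frac{2K}d\ge1 .$$

By cyclicity of the trace, $\nu=\mathbf E\|\sum_jV_j^*wV_j\|^2$. Taking the inner product with the unit vector $w'$, and then using Jensen's inequality, gives
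$$\sqrt\nu\ \ge\ \sum_j\tau(V_j^*e^{-t\mathcal N}V_j)\ \doteq\ \sum_j\tau(Y_j^*e^{-t\mathcal N}Y_j)\ \ge\ e^{-\gamma t}.\tag9$$

*Step 3: Entropy production.* Put $Z_k=\sum_jL_{b_j}R_{C_{kj}}$. Using $R_XR_Z=R_{ZX}$, equations (5) and (8), and Cauchy–Schwarz over the indices, we obtain
$$\sum_k\langle L_{b_k}Z_k^*\rangle=\nu_1,\qquad\sum_k\langle Z_k^*L_{b_k}\rangle\doteq-\nu_2,$$
$$\sum_k\langle Z_kZ_k^*\rangle=\sum_{j,k,l}\langle L_{b_lb_j^*}R_{C_{jk}C_{kl}}\rangle\doteq\nu_1,$$
$$\sum_k\langle Z_k^*Z_k\rangle=\sum_{j,k,l}\langle L_{b_j^*b_l}R_{C_{kl}C_{jk}}\rangle\doteq\nu_2 .$$
Also $\sum\|b_k\|^2\doteq\frac12$. For $F_k=Z_k+\alpha L_{b_k}$ with $\alpha=\nu(1-2s)$, it follows that
$$\sum_k\langle F_kF_k^*\rangle\doteq\nu_1(1+2\alpha)+\frac{\alpha^2}2,\qquad\sum_k\langle F_k^*F_k\rangle\doteq\nu_2(1-2\alpha)+\frac{\alpha^2}2 .$$
These sums are bounded and $a_k\approx b_k$, so Cauchy–Schwarz gives
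$$\sum_k\langle[L_{a_k},F_k^*]\rangle\doteq\sum_k\langle[L_{b_k},F_k^*]\rangle\doteq\nu .$$

Let $D(s)$ be the denominator in Lemma 2. Then $D(s)+D(1-s)\doteq\nu-\nu^2(1-2s)^2$. Pair $s$ with $1-s$ and use the convexity of $1/x$. For an absolute constant $C$, this gives
$$\int_0^\infty\!\!\int_0^1\frac{2(\nu-C\sqrt\iota)_+^2}{\nu-\nu^2(1-2s)^2+C\sqrt\iota}\,ds\,dt\le2\ln d .$$

Substitute $t=x/\gamma$. For fixed $x$, Step 2 shows that every limit point of $\nu$ lies in $[e^{-2x},1]$. Fatou's lemma and (6) yield $\liminf\,2\gamma\ln d\ge2\ln2$, as required. ∎

At $\theta=0$, complex coefficients therefore do not improve the leading term of Theorem 1.

## VI. Relaying with Finite Packets

### A. Relaying Code

We use two known kinds of blocks.

- **Type A:** a real orthogonal design with $2n$ relays, carrying $2^n$ real symbols in $2^n$ channel uses [6].
- **Type B:** a complex design with $2q$ relays and length $2\binom{2q}{q-1}\le4^q$, carrying $1+1/q$ real symbols per channel use [8].

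Explicitly, a type B block maps $x\in\bigwedge^q\mathbb C^{2q}$ to $\big(h\wedge x,\ \overline{(h\wedge)^*x}\big)$. This map is linear in $h$, and its output has squared length $|h|^2|x|^2$.

After normalization, a block with $L$ relays has Gram matrix $gI$, where $g$ is the mean of $L$ independent unit exponential variables.

*Theorem 3:* Let $T\to\infty$ and $0\le\theta\to0$. There are equal-energy codes with $\iota=(1+o(1))\Delta$. Uniformly over continuous functions with $|f(x)|\le1+x^2$ on $[0,\infty)$, they satisfy
$$\mathbf E\max_r\big|f(G)_{rr}-\mathbf E\,\tau f(G)\big|=o(\Delta).\tag{10}$$

*Proof:* Set
$$\ell=\log_2T,\qquad n=\lfloor\ell-3\log_2\ell\rfloor,\qquad\theta'=\theta+\ell^{-2},\qquad q=\min\{\lfloor n/2\rfloor,\lfloor1/\theta'\rfloor\}.$$
Then $q\to\infty$ and $1/q=O(\Delta)$.

Fill as much as possible of the first $q\theta'T$ channel uses with type B blocks. Fill as much as possible of the rest with type A blocks. Give each block its own relays. Every block has length at most $2^n$, so there are at least $T+\theta'T-2^{n+1}\ge K$ symbol positions. Keep the first $K$.

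The Gram matrix is diagonal with mean $I$, and
$$\iota\le\frac{1-q\theta'}{2n}+\frac{(1+1/q)\theta'}2+\ell^{-3}.$$
If $q=\lfloor n/2\rfloor$, the right side is $(1+o(1))(\frac1{2\ell}+\frac\theta4)$. Otherwise $1-q\theta'<\theta'$, and it is $(1+o(1))\theta/2$. Theorem 2 gives the reverse inequality.

Now precode $x$ by the orthogonal real Fourier matrix $O$ of order $K$, with the cosine and sine rows of each frequency adjacent. This changes neither $\iota$ nor $\mathbf EG=I$. Since $\cos^2+\sin^2=1$, every interval $\mathcal I$ of rows and every column $r$ satisfy
$$\sum_{l\in\mathcal I}O_{lr}^2=\frac{|\mathcal I|}K+O\Big(\frac1K\Big).$$
At most $K2^{-q}+1$ blocks are used, so $\mathbf E\max_r|f(G)_{rr}-\tau f(G)|=O(2^{-q})$. The blocks are independent, so $\operatorname{Var}\tau f(G)=O(2^n/K)=O(\ell^{-3})$. Both $2^{-q}$ and $\ell^{-3/2}$ are $o(\Delta)$. ∎

***Remarks:***

1. For $K=T$, the construction uses $O(\log^4T)$ relays. If $T$ is also a power of two, type A blocks alone suffice, and the code is real and white.
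2. All relays can be given the same energy. First make the $A_k$ orthogonal in the trace inner product by a unitary change of $h$, and then mix them by the $N$-point Fourier matrix. The law of $H$ is unchanged.

### B. Power Analysis

*Lemma 3:* Let $p$ be a real polynomial of degree at most four in Gaussian variables. As $\Pr[p<0]\to0$, uniformly in $p$, we have $\mathbf Ep=(1-o(1))\mathbf E|p|\ge0$ and $\mathbf Ep^2=O((\mathbf Ep)^2)$.

*Proof:* Gaussian hypercontractivity [19] gives $(\mathbf Ep^4)^{1/4}\le9(\mathbf Ep^2)^{1/2}$. Hölder's inequality then gives $(\mathbf Ep^2)^{1/2}\le81\,\mathbf E|p|$. Hence $\mathbf E[|p|;\,p<0]\le81\Pr[p<0]^{1/2}\,\mathbf E|p|$. ∎

*Theorem 4:* Fix $\beta>0$, and let $T\to\infty$ and $0\le\theta\to0$. Put $c=\beta$ for the MF receiver and $c=\beta/(1+\beta)$ for the MMSE receiver.

(i) For either receiver and any fixed $c'>c$, the codes of Theorem 3 have $P_s\to1$ at margin $\delta=c'\Delta$.

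Conversely, with any number of relays, $P_s\to1$ requires:

(ii) $\delta\ge(c-o(1))\Delta$ for the MF receiver and equal-energy codes;

(iii) $\delta\ge(c/16-o(1))\Delta$ for the MMSE receiver and arbitrary codes;

(iv) $\delta\ge(c-o(1))\Delta$ for the MMSE receiver and real white codes.

*Proof:* Let $\Lambda=\tau[(G-I)^2(I+\rho G)^{-1}]$. Direct expansion gives
$$\tau(I+\rho G)^{-1}=\frac1{1+\rho}+\frac{\rho}{(1+\rho)^2}\big(\rho\Lambda-\tau(G-I)\big).\tag{11}$$

(i) Apply (10) to $x-1$ and $(x-1)^2$. With probability tending to one, all the reciprocal MF SINRs are at most $1/\rho+(1+o(1))\Delta$. This is below $1/\beta$ when $c'>\beta$.

For the MMSE receiver, a block with $L\to\infty$ relays has
$$\mathbf E\frac{(g-1)^2}{1+\rho g}=\frac{1+o(1)}{(1+\rho)L}.$$
Hence $\mathbf E\Lambda=(1+o(1))\Delta/(1+\rho)$. By (10) and (11), with probability tending to one, all diagonal entries of $(I+\rho G)^{-1}$ are at most
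$$\frac1{1+\rho}+(1+o(1))\frac{\rho^2\Delta}{(1+\rho)^3}.$$
This is below $1/(1+\beta)$ when $c'>\beta/(1+\beta)$.

In the converses we may assume $\delta\le c\Delta$, since otherwise there is nothing to prove.

(ii) By (1), success makes both of the following polynomials nonnegative for every $r$:
$$G_{rr}-\frac\beta\rho,\qquad G_{rr}\Big(G_{rr}-\frac\beta\rho\Big)-\beta\sum_{r'\ne r}G_{rr'}^2 .$$
Lemma 3 applied to the first gives $\delta\ge0$ and $\operatorname{Var}G_{rr}=O(\delta^2)$. Applied to the second, it gives $\beta\,\mathbf E\sum_{r'\ne r}G_{rr'}^2\le\delta+O(\delta^2)$. Thus $\iota\le\delta/\beta+O(\delta^2)$, and Theorem 2 completes this part.

(iii) Success implies $\tau(I+\rho G)^{-1}\le1/(1+\beta)$. By (11), it therefore implies
$$0\le\rho\Lambda\le p,\qquad p=\tau(G-I)+\frac{(1+\rho)(\rho-\beta)}{\rho(1+\beta)} .$$
Lemma 3 gives $\delta\ge0$, $\mathbf E|p|=(1+o(1))\delta$ and $\operatorname{Var}\tau G=O(\delta^2)$.

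We next bound the contribution of the failure event to $\mathbf E\Lambda$. Let $\phi=\|G^{1/2}-I\|$, which is the distance from $H$ to the set $\{U:\operatorname{Re}U^*U=I\}$. Comparing eigenvalue by eigenvalue,
$$\frac{\phi^2}{1+\rho}\le\Lambda\le\Big(1+\frac1\rho\Big)\phi^2 .$$
The function $\phi$ is $\sqrt\lambda$-Lipschitz in $h$, where $\lambda$ is the largest eigenvalue of the matrix $(\tau A_j^*A_k)_{j,k}$. We have $\lambda^2\le\operatorname{Var}\tau G=O(\delta^2)$. By Markov's inequality for $|p|$, the median of $\phi^2$ is $O(\delta)$. Gaussian concentration then gives $\mathbf E\phi^4=O(\delta^2)$.

By Cauchy–Schwarz, the failure event contributes $o(\delta)$ to $\mathbf E\Lambda$. Thus
$$\rho\,\mathbf E\Lambda\le(1+o(1))\delta,\qquad\mathbf E\phi^2\le(1+o(1))\delta/c.\tag{12}$$
Appendix B constructs a code of the same size with self-interference at most $16\,\mathbf E\phi^2$. Apply Theorem 2 to that code.

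(iv) See Appendix C. ∎

Consider the rate $K=T$ of [1], with a matched filter and equal energies. By (2) and Theorem 4, the least margin at which the primary approaches its throughput ceiling is
$$\delta=\frac{\beta+o(1)}{2\log_2T}.$$
Adding relays cannot lower it. To halve it, the packet length must be squared, to leading order in the exponent.

*Proposition 1:* Suppose that $T\to\infty$ and $P_s\to1$ with a linear receiver.

(a) If the code has equal energies and $G$ is always diagonal, then $\delta=\Omega(\sqrt\Delta)$.

(b) If $\theta\in(0,1]$ is fixed, then $\liminf\delta>0$.

*Proof:* In (a), the two receivers coincide and $\iota$ is the average of $\operatorname{Var}G_{rr}$. This is $O(\delta^2)$ by Lemma 3, as in part (ii), and Theorem 2 applies.

In (b), the proof of (12) gives $\delta\ge0$. If $\delta\to0$ along a subsequence, it also gives $\mathbf E\phi^2\to0$. Appendix B then contradicts the bound $\iota\ge\theta/2$. ∎

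Part (a) covers relays that share the antennas of an orthogonal design. At rate one, these need $\log T=\Omega(\delta^{-2})$, whereas the codes of Theorem 3 need only $\log T=O(\delta^{-1})$. Part (b) shows that two-dimensional constellations at a fixed rate in $(1/2,1]$ pay a constant penalty, however long the packets are.

## VII. Numerical Results

For $T=128$, $2048$ and $32768$, Theorem 1 is attained, with $\iota=1/16$, $1/24$ and $1/32$. In this measure, no real rate-one code on a 2048-symbol packet outperforms an orthogonal design on 24 relays.

At margin $\delta=0.1$, the SNR formula of [1] gives an outage probability of about $0.002$ for 1000 relays. The 24-antenna design, at the same total power, has an outage probability of about $0.35$.

For $\beta=4$ and $K=T=2048$, the leading terms of Theorem 4 are $\delta\approx0.18$ for the matched filter and $\delta\approx0.036$ for the MMSE receiver. These two values omit the $o(1)$ terms, which need not be small at this length.

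## VIII. Conclusion and Future Work

We found the least self-interference of linear space-time codes, with its leading constant, at and just above one real symbol per channel use. For equal-energy codes with a matched filter, this determines the relay power at which the protocol of [1] reaches its throughput ceiling. For the MMSE receiver, the constant is determined for real white codes and remains open within a factor of 16 for general codes. Rates below one, other fading laws and nonlinear receivers are not covered.

## Appendix A: Proof of the Truncation Used in Theorem 2

By (3), $S\approx I$, $S'\approx I$, $\Xi\approx0$ and $\Omega\approx0$. Let $\Pi$ and $\Pi'$ be the spectral projections of $\operatorname{Re}S$ and $S'$ onto $(2,\infty)$. Note that $\Pi$ is real. Put
$$P=I-\Pi,\qquad P'=I-\Pi',\qquad B_k=P'A_kP .$$

For $x\ge2$ we have $1\le x\le x^2\le4(x-1)^2$. Hence $\tau\Pi$, $\tau(S\Pi)$ and $\|(\operatorname{Re}S)\Pi\|^2$ are $O(\iota)$, as are $\tau\Pi'$, $\tau(S'\Pi')$ and $\|S'\Pi'\|^2$. In particular,
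$$\sum_k\|A_k-B_k\|^2\le\tau(S\Pi)+\tau(S'\Pi')=O(\iota).$$

Next, $\sum B_k^*B_k=PSP-F$, where $F=\sum PA_k^*\Pi'A_kP$. Since $S\le2\operatorname{Re}S$, we have $0\le F\le PSP\le4I$. Therefore $\|F\|^2\le4\tau(S'\Pi')=O(\iota)$. It follows that $\sum B_k^*B_k$ is at most $4I$ and is $\approx I$. The same argument applies to $\sum B_kB_k^*$.

Finally,
$$B_j^*B_k=P(A_j^*A_k-A_j^*\Pi'A_k)P,\qquad B_jB_k^\top=P'(A_jA_k^\top-A_j\Pi A_k^\top)P'^\top .$$
The subtracted terms satisfy
$$\sum_{j,k}\|A_j^*\Pi'A_k\|^2=\|S'\Pi'\|^2,\qquad\sum_{j,k}\|A_j\Pi A_k^\top\|^2=\tau(\Pi S\Pi\bar S)\le\|(\operatorname{Re}S)\Pi\|^2 .$$
Adding each product to its transpose gives $\tilde\Xi\approx0$ and $\tilde\Omega\approx0$. ∎

## Appendix B: Proof of the Rounding Used in Theorem 4(iii)

Let $K\le2T$ and $\eta=\mathbf E\phi^2$. We may assume that $G$ is almost surely invertible. Otherwise, add a small independent Gaussian matrix to $H$ and pass to the limit, using the compactness of the set of normalized covariances.

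Put $U(h)=HG^{-1/2}$. Then $\operatorname{Re}U^*U=I$ and $U(\mathrm ih)=\mathrm iU(h)$. The error $\mathcal E(h)=U(h)-H$ is centered and has mean square $\eta$.

Choose a new code whose channel matrix has the same covariance as $U$. The quantities $S$ and $\xi$ depend only on this covariance. Let $U_1=U(h')$ and $U_2=U(h'')$, for independent copies $h',h''$ of $h$, and put
$$F=\tfrac12\operatorname{Re}(U_1^*U_2+U_2^*U_1).$$
By (3) and the symmetry $U_2\mapsto\mathrm iU_2$, the new code has self-interference
$$\tfrac14\mathbf E\|U_1^*U_2+U_2^\top\bar U_1\|^2=2\,\mathbf E\|F\|^2 .$$

The matrix $(U_1\pm U_2)/\sqrt2$ has real Gram matrix $I\pm F$. It differs from $U((h'\pm h'')/\sqrt2)$ by
$$\frac{\mathcal E(h')+\mathcal E(\pm h'')}{\sqrt2}-\mathcal E\Big(\frac{h'\pm h''}{\sqrt2}\Big).$$
Each of these two terms has mean square $\eta$. Their mean real inner product is nonnegative, because the degree-$n$ Hermite component of $\mathcal E$ contributes $2^{(1-n)/2}$ times its mean square. Thus
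$$\mathbf E\|(I\pm F)^{1/2}-I\|^2\le2\eta .$$
On $[-1,1]$ we have $(\sqrt{1+x}-1)^2+(\sqrt{1-x}-1)^2\ge x^2/2$. Hence $2\,\mathbf E\|F\|^2\le16\eta$. ∎

## Appendix C: Proof of Theorem 4(iv)

By part (iii), we may assume $0<\delta\le c\Delta$. Write $H=(M_1+\mathrm iM_2)/\sqrt2$, where $M_1,M_2$ are independent copies of $\sum g_kA_k$ with real standard Gaussian $g_k$. Put
$$\kappa=\frac\rho{2(1+\rho)},\qquad W_j=I+\kappa(M_j^\top M_j-I),\qquad W=W_1+W_2-I=\frac{I+\rho G}{1+\rho}.$$

Let $\Theta=\mathbf EW_1^{-1}$, $\zeta=\tau\Theta-1$ and $B=W_1^{-1}+W_2^{-1}-\Theta$. Independence and $\mathbf EW_j=I$ give
$$\mathbf E\tau(BWB)=\tau\big[\Theta^2+4\Theta(I-\Theta)+2(\Theta^2-\Theta)\big]=\tau(2\Theta-\Theta^2).$$
Since $W^{-1}\ge2B-BWB$, it follows that $\mathbf E\tau W^{-1}\ge\tau\Theta^2\ge1+2\zeta$. By (11) and (12), $\zeta\le(1+o(1))\kappa\delta$.

Use the notation of Theorem 1. Let $X=\sum g_kX_k$ and $Q=(I+\kappa(X^2-I))^{-1}$. Then $\mathbf E\tau Q=1+\zeta$ and $\mathbf E\tau Q^{-1}=1$. Gaussian integration by parts gives
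$$\mathbf E\tau(X^2Q)=\sum_k\mathbf E\tau\big[(1-\kappa)X_kQX_kQ-\kappa X_kXQX_kXQ\big].$$
Since $\sum X_k^2=I$, we have $\sum_k\tau(X_kQX_kQ)\le\tau Q^2$. Therefore
$$\frac12\sum_k\mathbf E\|X_kXQ+XQX_k\|^2\le\frac1\kappa\mathbf E\tau(Q-X^2Q)=\frac\zeta{\kappa^2}.$$
Also $X^2Q\le I/\kappa$, so
$$\mathbf E\|XQ-X\|^2\le\frac1\kappa\mathbf E\tau(Q-2I+Q^{-1})=\frac\zeta\kappa\to0 .$$

We can write $m(t)=\mathbf E\tau(Y^*e^{t\mathcal L}Y)$ with $Y=X\Sigma$. Replacing $Y$ by $XQ\Sigma$ changes this by $o(1)$, uniformly in $t$. Equation (4) and Jensen's inequality now give
$$m(t)\ge e^{-(1+o(1))t\delta/\kappa}-o(1).$$
By (6), (7) and Fatou's lemma, $\delta/\kappa\ge(1-o(1))/\log_2T$. Since $\kappa\to c/2$, this is the claim. ∎
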